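# On the Efficiency of Retrospective Approximation: A Short Proof Under i.i.d. Sampling or a Logarithmic Moment Bound

Claude

*Autonomous unpublished manuscript*

Retrospective approximation solves a stochastic root-finding or simulation-optimization problem through a sequence of warm-started sample-path problems. Pasupathy (2010) gave three conditions on the sample sizes and error tolerances under which total work times squared error is bounded in probability. We give a short proof of this theorem that uses no limit law for the sample-path solutions and treats linearly and polynomially convergent solvers together. We assume a compact feasible set, a unique nondegenerate solution, uniformly convergent and locally regular sample paths, solver constants that are uniform across iterations, and a bounded logarithmic moment of the scaled sampling error. The moment bound is automatic for i.i.d. sample means that obey a central limit theorem, which is the original setting, and an example shows that it cannot be dropped for general estimators. Under lower bounds on the errors and on the solver's step count, we also prove the converse along a subsequence. Divergence along the whole sequence can fail.

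*Subject classifications:* simulation: efficiency; programming: stochastic.

## 1. Introduction and Motivation

The stochastic root-finding problem (SRFP) and the simulation-optimization problem (SOP) ask for a zero or a minimizer $x^*$ of a function that can only be estimated by simulation. Retrospective approximation (RA) attacks both in the same way. Its $k$th iteration draws a sample of size $m_k$ and solves the resulting deterministic problem to a tolerance $\epsilon_k$, starting from the previous answer. The iteration returns a point $X_k$, and we write $W_k$ for the number of simulation calls made so far.

The main result of Pasupathy (2010), Theorem 5 there, says that three conditions on $\{m_k\}$ and $\{\epsilon_k\}$, called C.1, C.2, and C.3, imply
$$W_k\|X_k-x^*\|^2=O_p(1).$$
Theorem 6 there is a converse. The proof of Theorem 5 rests on a consistency theorem and on central limit theorems (CLTs) for the sample-path solutions. It analyzes two classes of solver separately. It then passes from a bound in probability on the work of each iteration to one on the total work, a step that is not valid in general. This raises two questions.

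—How much of this apparatus does the theorem need?

—What justifies adding up the work over iterations?

The two questions have a common answer. On almost every sample path, the number of solver steps in an iteration is at most a constant multiple of one plus the logarithms of two scaled sampling errors. These logarithms can be summed in expectation, and Markov's inequality then finishes the proof.

### 1.1. Contributions

1. We prove that C.1–C.3 suffice (Theorem 1), under the assumptions listed in the abstract and stated in §§4–5. One elementary inequality replaces the consistency theorem and the CLTs for solutions. One change of scale merges the two solver classes and the two forms of C.1.

2. We show that our moment assumption follows from the CLT hypothesis when the estimator is an i.i.d. sample mean (Proposition 1). Pasupathy (2010, §8) declares i.i.d. generation to be the setting of the theory. For arbitrary estimators that satisfy only a CLT, the theorem is false (Example 1).

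3. We prove the converse along a subsequence (Theorem 2). It assumes that the error is no smaller than its natural order. For C.1 it also assumes that the solver is no faster than its class and that the warm start is not atypically accurate. The original claim of divergence along the whole sequence is too strong (Example 2).

### 1.2. Organization

Section 2 fixes notation and §3 reviews earlier work. The complete proof of the main theorem is in §4 and §5.1, and the converse is in §5.2. Section 6 compares our assumptions with the original ones, §7 gives the two examples, and §8 concludes.

## 2. Problem Statements and Notation

Let $\mathfrak D\subset\mathbb R^q$ be compact and let $g$ be continuous on $\mathfrak D$. The two problems are as follows.

*Given:* Simulation estimates of $g$, which is $\mathbb R^q$-valued in the SRFP and real-valued in the SOP.

*Find:* A zero (SRFP) or a minimizer (SOP) $x^*$ of $g$ in $\mathfrak D$.

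We use the following notation.

(i) The sample sizes $m_k\uparrow\infty$ and the positive tolerances $\epsilon_k\to0$ are deterministic. We put $\sigma_k=1/\sqrt{m_k}$ and $S_k=\sum_{j\le k}m_j$.

(ii) $\bar y_k$ is the $k$th sample-path function, and $h_k=\bar y_k-g$ is its error.

(iii) $X_k^*$ is a zero (SRFP) or a minimizer (SOP) of $\bar y_k$ in $\mathfrak D$, assumed to exist. Pasupathy (2010) takes the sample-path solution to be unique, and a unique local minimizer of a continuous function on $\mathfrak D$ is global.

(iv) $d_{k,n}$ is the solver's distance from $X_k^*$ after $n$ steps of iteration $k$. Thus $d_{k,0}=\|X_{k-1}-X_k^*\|$.

(v) The solver stops, and returns $X_k$, at the first $n=n_k$ with $d_{k,n}\le\epsilon_k$. We assume $n_k<\infty$ with probability one (wp1).

(vi) $N_k=n_k+1$ is the number of points visited, and $W_k=\sum_{j\le k}N_jm_j$. Charging a bounded number of points per step would change only constants.

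(vii) $U_k=O_p(V_k)$ means that $\lim_{M\to\infty}\limsup_k\Pr\{|U_k|>M|V_k|\}=0$. Also, $\log^+t=\max(\log t,0)$.

## 3. Abbreviated Literature Review

RA is due to Chen and Schmeiser (2001); see also Pasupathy and Schmeiser (2009). The conditions C.1–C.3 and the theorems proved here are due to Pasupathy (2010). So is the plan of bounding the warm-start error, counting solver steps, and summing. Our function $\Phi$ in §5 is read off from the two step-count formulas in that paper. It is an instance of the classical Abel function, which turns iteration of a map into translation. The lemmas of §4 are standard perturbation arguments, and for the SOP version see Bonnans and Shapiro (2000, Proposition 4.32).

Bounding the cost of warm-started inner loops in expectation is also an established idea. Mokhtari and Ribeiro (2017) use it with doubling sample sizes and linearly convergent solvers, and Lin et al. (2017) use it for accelerated proximal schemes. The closest later analyses of RA are Pasupathy and Song (2020), for two-stage linear programs, and Newton et al. (2021), for smooth optimization with linear and sublinear solvers. Both obtain work complexity from moment bounds on a supremum of the sampling error. Berahas et al. (2025) and Curtis et al. (2026) extend RA to nonlinear constraints. We know of no later proof that covers all sequences satisfying C.1–C.3 and both solver classes.

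## 4. Conditions for Guaranteed Convergence

All that we need about the sample-path solutions is that, for a constant $C$ and a suitable measure $\eta_k$ of the sampling error, wp1
$$X_k^*\to x^*\qquad\text{and}\qquad\|X_k^*-x^*\|\le C\eta_k\ \text{ for all large }k.\tag{1}$$
In this section $u_k=\|X_k^*-x^*\|$, and $B$ is a fixed ball centered at $x^*$.

### 4.1. SRFP Context

**Lemma 1 (SRFP).** *Let $x^*$ be the only zero of $g$ in $\mathfrak D$, with $\nabla g(x^*)$ nonsingular. Suppose that wp1, $h_k\to0$ uniformly on $\mathfrak D$ and $\nabla h_k\to0$ uniformly on $B$. Then* (1) *holds with $\eta_k=\|h_k(x^*)\|$.*

*Proof.* Nonsingularity gives $\|g(x)\|\ge c\|x-x^*\|$ near $x^*$ for some $c>0$. By compactness this holds on all of $\mathfrak D$ with a smaller $c$. Hence
$$c\,u_k\le\|g(X_k^*)\|=\|h_k(X_k^*)\|.$$
The right side tends to zero, so $X_k^*\to x^*$. Once $X_k^*\in B$, the mean value inequality bounds the right side by $\eta_k+o(1)u_k$. Thus $u_k\le2\eta_k/c$ for large $k$. □

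### 4.2. SOP Context

**Lemma 2 (SOP).** *Let $x^*$ be the only minimizer of $g$ over $\mathfrak D$, with $g(x)-g(x^*)\ge c\|x-x^*\|^2$ for some $c>0$ and all $x\in\mathfrak D$ near $x^*$. Suppose that wp1, $h_k\to0$ uniformly on $\mathfrak D$. Then* (1) *holds in either of two cases:*

(a) *$\nabla^2h_k\to0$ uniformly on $B$ wp1, and $\eta_k=\|\nabla h_k(x^*)\|$;*

(b) *$h_k$ is Lipschitz on $B\cap\mathfrak D$, and $\eta_k$ is its Lipschitz constant there.*

*Proof.* The growth bound again extends to $\mathfrak D$ with a smaller $c$. Because $\bar y_k(X_k^*)\le\bar y_k(x^*)$,
$$c\,u_k^2\le g(X_k^*)-g(x^*)\le h_k(x^*)-h_k(X_k^*).$$
The right side tends to zero, so $X_k^*\to x^*$. Once $X_k^*\in B$, the right side is at most $\eta_ku_k+o(1)u_k^2$, by Taylor's theorem in case (a) and by definition in case (b). Thus $u_k\le2\eta_k/c$ for large $k$. □

## 5. Choosing Sample-Size and Error-Tolerance Sequences

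The conditions of Pasupathy (2010), in our notation, are these.

**C.1.** $\liminf_k\epsilon_k/\sigma_{k-1}>0$ for a linear solver, and $\liminf_k\log\sigma_{k-1}/\log\epsilon_k>0$ for a polynomial solver.

**C.2.** $\limsup_kS_k\epsilon_k^2<\infty$.

**C.3.** $\limsup_kS_k/m_k<\infty$.

We make one assumption on the solver and one on the sampling error.

**Assumption 1.** *Wp1 there are $A\ge1$ and either $r\in(0,1)$ or $p>1$, possibly random but not depending on $k$, such that for all large $k$ and $0\le n\le n_k$,*
$$d_{k,n}\le A\,r^n d_{k,0}\quad\text{(linear solver)}\qquad\text{or}\qquad d_{k,n}\le(A\,d_{k,0})^{p^n}\quad\text{(polynomial solver)}.\tag{2}$$

**Assumption 2.** $\sup_k\mathrm E\log(1+\sqrt{m_k}\,\eta_k)<\infty$.

For example, if $h_k(x^*)$ is the mean of $m_k$ i.i.d. centered vectors with covariance $\Sigma$, then $\mathrm E[m_k\eta_k^2]=\operatorname{tr}\Sigma$ in Lemma 1, and Assumption 2 holds.

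### 5.1. Sufficiency of the Conditions

We measure accuracy on a scale on which each solver step makes the same progress. For $0<t\le1/3$, put
$$\Phi(t)=\log(1/t),\ \ \gamma=\log(1/r)\quad\text{(linear)},\qquad\qquad\Phi(t)=\log\log(1/t),\ \ \gamma=\log p\quad\text{(polynomial)}.$$
Three facts hold in both cases.

(F1) $\Phi$ is decreasing, and $\Phi(s)-\Phi(t)\le\log^+(t/s)$. In the polynomial case this is because $\log$ is 1-Lipschitz on $[1,\infty)$.

(F2) If $0<Ad_{k,0}\le1/3$, then $\Phi$ maps the right side of (2) to $\Phi(Ad_{k,0})+\gamma n$.

(F3) The ratio in C.1 equals $e^{-\kappa_k}$, where $\kappa_k=\Phi(\epsilon_k)-\Phi(\sigma_{k-1})$. So C.1 says that $\kappa_k$ is bounded above.

**Theorem 1.** *Let the conditions of Lemma 1 or Lemma 2 hold, together with Assumptions 1 and 2. If* C.1, C.2, *and* C.3 *hold, then $W_k\|X_k-x^*\|^2=O_p(1)$.*

*Proof.* Put $Z_k=1+\sqrt{m_k}\,\eta_k$, $Z_0=1$, and $L_k=1+\log Z_{k-1}+\log Z_k$. Fix an outcome for which (1) and Assumption 1 hold and every $n_k$ is finite. Constants in $O(\cdot)$ may depend on this outcome.

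By C.2, $\epsilon_k=O(\sigma_k)$. Since $\eta_k\le\sigma_kZ_k$, statement (1) and the triangle inequality give $d_{k,0}\to0$ and
$$\|X_k-x^*\|=O(\sigma_kZ_k),\qquad d_{k,0}\le\|X_{k-1}-x^*\|+\|X_k^*-x^*\|=O(\sigma_{k-1}Z_{k-1}Z_k).\tag{3}$$

Let $k$ be so large that (2) holds and $\epsilon_k$, $\sigma_{k-1}$, and $Ad_{k,0}$ are at most $1/3$. If $n_k\ge1$, then $\epsilon_k<d_{k,n_k-1}$. So (F1) and (F2) give
$$\gamma(n_k-1)\le\Phi(\epsilon_k)-\Phi(Ad_{k,0})\le\kappa_k+\log^+\frac{Ad_{k,0}}{\sigma_{k-1}}.$$
By (F3) and (3), the right side is at most a constant plus $\log(Z_{k-1}Z_k)$. Hence $N_k=O(L_k)$.

Enlarging the constants takes care of the finitely many early $k$. There is therefore an almost surely finite random variable $K$ such that, for every $k$,
$$W_k\|X_k-x^*\|^2\ \le\ K\cdot Z_k^2\cdot\frac1{m_k}\sum_{j=1}^km_jL_j.\tag{4}$$

By Assumption 2, $\mathrm E\log Z_k$ and $\mathrm EL_k$ are bounded. The last factor in (4) thus has mean at most a constant times $S_k/m_k$, which is bounded by C.3. By Markov's inequality, $\log Z_k$ and the last factor are $O_p(1)$. All three factors in (4) are then $O_p(1)$, and so is their product. □

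The proof allows any dependence between the samples of different iterations. It used C.2 only through $\epsilon_k=O(\sigma_k)$, and C.3 only in the last paragraph. So C.1 and $\epsilon_k=O(\sigma_k)$, with the same assumptions, already give
$$W_k\|X_k-x^*\|^2=O_p(S_k/m_k).\tag{5}$$

### 5.2. Necessity of the Conditions

A converse needs lower bounds on the error and on the solver's effort.

**Assumption 3.** $\sigma_k+\epsilon_k=O_p(\|X_k-x^*\|)$.

This follows from Assumption 2 of Pasupathy (2010), which asks that $\|X_k-x^*\|^2/(\sigma_k+\epsilon_k)^2$ have a limit law with no mass at zero.

**Assumption 4.** (i) *The solver is no faster than its class: wp1 and for all large $k$,* (2) *holds with the inequality reversed, for constants $A'>0$ and $r'\in(0,1)$ or $p'>1$.* (ii) $\sigma_{k-1}=O_p(d_{k,0})$.

The original proof asserts that $N_k$ diverges when C.1 fails, and Assumption 4 supplies what that assertion needs. Section 6.2 verifies part (ii) for samples drawn independently across iterations.

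**Theorem 2.** *Let Assumption 3 hold. Suppose that* C.2 *fails, or that* C.3 *fails, or that* C.1 *fails while Assumption 4 and the conditions of Lemma 1 or Lemma 2 hold. Then $W_k\|X_k-x^*\|^2\to\infty$ in probability along every subsequence on which, respectively, $S_k\epsilon_k^2$, $S_k/m_k$, or $\kappa_k$ tends to infinity. In particular, $W_k\|X_k-x^*\|^2$ is not $O_p(1)$.*

*Proof.* Put $R_k=\|X_k-x^*\|/(\sigma_k+\epsilon_k)$, so that $1/R_k=O_p(1)$. Since $W_k\ge\max(S_k,N_km_k)$,
$$W_k\|X_k-x^*\|^2\ge R_k^2\max\{S_k\epsilon_k^2,\ S_k/m_k,\ N_k\}.$$
This settles C.2 and C.3.

For C.1, statement (1) and Assumption 4(ii) show that $0<A'd_{k,0}\le1/3$ with probability tending to one. Apply (F1) and (F2) to $\epsilon_k\ge d_{k,n_k}$ and the reversed form of (2), with $\gamma'$ defined from $r'$ or $p'$. With probability tending to one,
$$\gamma'n_k\ge\Phi(\epsilon_k)-\Phi(A'd_{k,0})\ge\kappa_k-\log^+\frac{\sigma_{k-1}}{A'd_{k,0}}.$$
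The last term is $O_p(1)$, so $N_k\to\infty$ in probability wherever $\kappa_k\to\infty$. □

## 6. Postscript

We now check our assumptions against those of Pasupathy (2010). The proofs of the two propositions are in the appendix.

### 6.1. The Assumptions of Theorem 1

*The problem.* The conditions of Lemma 1 are among those of Pasupathy's Theorem 4, on which the original SRFP proof relies. For the SOP, the original proof lists no regularity conditions and refers to Shapiro (2000) for a CLT. In their place we use the customary conditions for such a CLT: a unique minimizer, quadratic growth, and smooth or Lipschitz sampling error (see Shapiro et al. 2009, §5.1). We have not matched these word for word against Shapiro (2000). Lemma 2 needs no convexity and allows $x^*$ on the boundary of $\mathfrak D$.

*The solver.* The original proof models the solver's errors as $r^nd_{k,0}$ or $d_{k,0}^{\,p^n}$, with one $r$ or $p$ for all iterations. That is (2) with $A=1$ and equality, so it satisfies both Assumption 1 and Assumption 4(i). Assumption 1 also covers $d_{k,n+1}\le b\,d_{k,n}^{\,p}$ with $b\ge1$, on taking $A=b^{1/(p-1)}$. Since $d_{k,0}\to0$, these bounds are needed only near the solution.

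*The sampling error.* Pasupathy (2010) assumes a CLT for the estimator and i.i.d. generation. For sample means, this implies Assumption 2 by classical facts about sums of independent variables (see Ledoux and Talagrand 1991, §10.1).

**Proposition 1.** *Let $h_k$ be distributed as $T_{m_k}/m_k$, where $T_m$ is the sum of $m$ i.i.d. random functions. Then Assumption 2 holds in each of the following cases.*

(a) *In Lemma 1 or Lemma* 2(a), *$\sqrt{m_k}\,h_k(x^*)$ or $\sqrt{m_k}\,\nabla h_k(x^*)$, respectively, has a Gaussian limit law.*

(b) *In Lemma* 2(b), *the Lipschitz constants of $T_m/\sqrt m$, $m\ge1$, are $O_p(1)$, as they are under a CLT in the Lipschitz norm.*

In particular, for the SRFP with i.i.d. sample means, Theorem 1 needs nothing beyond the hypotheses and solver model of the original proof.

### 6.2. The Warm Start in Theorem 2

**Proposition 2.** *Let Assumption 3 hold, and let $X_k^*$ be independent of $X_{k-1}$. Suppose that $\sqrt{m_k}(X_k^*-x^*)$ converges in distribution to a vector $G$ with no atom outside the origin. Then Assumption* 4(ii) *holds.*

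In the setting of Lemma 1, expanding $0=g(X_k^*)+h_k(X_k^*)$ and using (1) gives
$$\nabla g(x^*)(X_k^*-x^*)=-h_k(x^*)+o(\eta_k).$$
A CLT for $h_k(x^*)$ therefore makes $G$ a centered Gaussian vector, which has no atom outside the origin.

## 7. Two Examples

In both examples $q=1$, $g(x)=x$, and $\bar y_k(x)=x-\xi_k$. Thus $x^*=0$ and $X_k^*=\xi_k$.

**Example 1 (a CLT alone does not suffice).** Let $\mathfrak D=[-2,2]$, $m_k=4^k$, and $\epsilon_k=2^{-k}$, and let each solver step move halfway to $\xi_k$. Then C.1–C.3 and Assumption 1 hold. Put
$$\xi_k=2^{-k}G_k+(-1)^kI_k/k.$$
Here $G_k$ is standard normal conditioned on $|G_k|\le k$, the variable $I_k$ is Bernoulli with mean $(\log(k+2))^{-1/2}$, and all are independent. Then $\xi_k\to0$ surely, and $\sqrt{m_k}\,\xi_k$ converges in distribution to $N(0,1)$. So the hypotheses listed in Pasupathy's Theorems 4 and 5 hold, although $\xi_k$ is not an i.i.d. sample mean.

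If $j$ is large and $I_j=1$, then
$$d_{j,0}\ge|\xi_j-\xi_{j-1}|-\epsilon_{j-1}\ge1/j-5j2^{-j}\ge1/(2j).$$
Hence $N_j\ge j-\log_2(2j)\ge j/2$.

The window $k-\frac14\log_2k\le j\le k$ contains at least $\frac14\log_2k$ indices. Each has $I_j=1$ independently, with probability at least $(\log(k+2))^{-1/2}$. So with probability tending to one some index in the window has $I_j=1$, and then
$$W_k/m_k\ge N_j4^{j-k}\ge\sqrt k/4.$$
Also, $\sqrt{m_k}\,|X_k|\ge\sqrt{m_k}\,|\xi_k|-1\ge1$ with probability bounded away from zero for large $k$. Therefore $W_k|X_k|^2$ is not $O_p(1)$.

The bound $N_k=O(L_k)$ from §5.1 still gives $N_k=O_p(1)$ here. What fails is the passage from this to $W_k=O_p(S_k)$, made in display (2) of Pasupathy (2010).

**Example 2 (the converse needs a subsequence).** Let $\mathfrak D=[-1/4,1/4]$, and let $\xi_k$ be the mean of $m_k$ independent uniform variables on $\mathfrak D$. Let each solver step square the distance to $\xi_k$. Let $\{m_k\}$ list in increasing order the integers $2^{2^i}+l$ with $i\ge1$ and $0\le l\le i$, and put $\epsilon_k=1/m_k$.

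Hoeffding's inequality and the Borel–Cantelli lemma give $\xi_k\to0$ wp1, so Lemma 1 applies. Assumptions 1 and 2 hold, and C.1 holds because $m_k\le m_{k-1}^2$. Since $\epsilon_k=o(\sigma_k)$, the ratio $X_k^2/(\sigma_k+\epsilon_k)^2$ has a scaled chi-square limit, as Pasupathy's Theorem 6 requires.

At the indices with $l=i$ we have $S_k/m_k\ge(i+1)/2$, so C.3 fails. At the indices with $l=0$, however, $S_k/m_k\to1$. By (5), $W_kX_k^2$ is $O_p(1)$ along those indices, so it does not diverge along the whole sequence.

## 8. Summary and Concluding Remarks

Under the assumptions of §§4–5, the efficiency theorem for RA reduces to the pathwise inequality (4) and Markov's inequality. The sample-path solutions enter only through the bound (1), and the solver enters only through the scale $\Phi$. Two remarks are in order.

(i) Assumption 2 is the only quantitative requirement on the sampling. Theorem 1 therefore applies to biased or correlated estimators that satisfy the conditions of §4 and have $\mathrm E\eta_k=O(1/\sqrt{m_k})$.

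(ii) Like the original, our analysis idealizes termination by supposing that the solver can test $d_{k,n}\le\epsilon_k$. We have not treated computable stopping rules.

## Appendix

**Proof of Proposition 1.** Since $\log(1+z)\le z$, it is enough to bound $\mathrm E[\sqrt{m_k}\,\eta_k]$.

(a) Let $Y$ be one coordinate of a summand, $\varphi$ its characteristic function, and $Y'$ an independent copy. The CLT gives $|\varphi(\sigma_k)|^{2m_k}$ a positive limit. Because $a^m\le e^{-m(1-a)}$ for $a\in[0,1]$, the sequence
$$m_k\bigl(1-|\varphi(\sigma_k)|^2\bigr)=m_k\,\mathrm E\bigl[1-\cos(\sigma_k(Y-Y'))\bigr]$$
is bounded. Fatou's lemma gives $\mathrm E(Y-Y')^2<\infty$, so $Y$ has finite variance. Its mean is zero by the law of large numbers. Hence $\mathrm E[m_k\eta_k^2]$ is a finite constant.

(b) We use Ottaviani's first-passage argument. Write $|\cdot|$ for the Lipschitz seminorm, and choose $M$ with $\Pr\{|T_m|>M\sqrt m\}\le1/4$ for all $m$. Fix $m$ and $n$, and put $t=M\sqrt{nm}$.

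Given that $j\le n$ is the first index with $|T_{jm}|>2t$, we have $|T_{nm}-T_{jm}|\le t$ with probability at least $3/4$, and then $|T_{nm}|>t$. So such an index exists with probability at most $1/3$. If there is none, all $n$ i.i.d. blocks $T_{jm}-T_{(j-1)m}$ have seminorm at most $4t$. Thus $\pi=\Pr\{|T_m|>4t\}$ satisfies $e^{-n\pi}\ge(1-\pi)^n\ge2/3$, which gives
$$\Pr\{|T_m|/\sqrt m>4M\sqrt n\}\le1/n\qquad\text{for all }m,n.$$
Integrating this tail bounds $\mathrm E|T_m|/\sqrt m$ uniformly in $m$. □

**Proof of Proposition 2.** Write $d_{k,0}/\sigma_{k-1}=\|U_k-\theta_kV_k\|$, where
$$U_k=\frac{X_{k-1}-x^*}{\sigma_{k-1}},\qquad V_k=\frac{X_k^*-x^*}{\sigma_k},\qquad\theta_k=\frac{\sigma_k}{\sigma_{k-1}}\le1.$$
Every subsequence has a further subsequence on which $\theta_k\to\theta$ and $U_k$ converges in distribution to some $U$ in the compact space $\mathbb R^q\cup\{\infty\}$. Assumption 3 gives $U\ne0$ wp1. By independence, $d_{k,0}/\sigma_{k-1}$ converges in distribution along that subsequence to $\|U-\theta G\|\in[0,\infty]$, with $U$ and $G$ independent. This limit is positive wp1, because $\theta G$ is finite and has no atom outside the origin. No subsequential limit law of $d_{k,0}/\sigma_{k-1}$ has mass at zero, which is Assumption 4(ii). □
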